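# Power Fluctuations Need Not Average Out in Prefill–Decode Disaggregated Inference with a Shared Prefill Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid connection limits the power that an inference fleet may draw at each moment. Yan et al. provision prefill–decode (PD) disaggregated inference by average power, reasoning that the fluctuations of individual instances cancel in a large deployment. We ask how far an average-power model can be strengthened into a guarantee on the power budget.

We consider saturated fleets that reserve KV-cache space before prefill and share one first-come, first-served (FCFS) prefill queue. For every duty cycle below 1/3, we construct an i.i.d. workload and hardware constants, both independent of fleet size, under which the fleet synchronizes from every reachable state. In the long run, it alternates between almost all instances being busy and almost all being idle. For any duty cycle, a similar oscillation lasts exponentially many cycles from an empty start.

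With two-level instance power, it follows that Markov's inequality gives the exact worst-case ratio of power budget to average power, for every violation tolerance below 1/3. Round-robin routing splits the same deployments into independent cells, with nearly the same capacity and average power but a nearly flat steady-state load. The examples are worst cases and are not calibrated to existing hardware.

## 1 Introduction

Large training jobs produce power swings because their GPUs work in lockstep. Inference is usually considered a smoother load, since it serves many unrelated requests. This expectation supports power oversubscription in inference clusters [2], and it makes average power a natural quantity to optimize.

Yan et al. [1] carry out this optimization for PD-disaggregated inference. They model the serving capacity and average power of a deployment with $n_P$ prefill and $n_D$ decode instances, and they select a deployment from the resulting Pareto front. Their capacity model centers on a coupling between the pools: a request holds KV-cache space on its decode instance while it waits for prefill. Their power model leaves peaks aside, on the grounds that fluctuations tend to cancel across many instances.

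These two choices are in tension. Cancellation requires instances to behave almost independently, whereas reservations can tie all of them to one queue. We therefore ask: *How much does average power reveal about the power budget of a large PD-disaggregated fleet?*

In the worst case, it reveals no more than it does for a single on–off device. Informally, the mechanism has three steps. First, a very long prompt cannot be admitted until its decode instance drains, so it reaches the prefill queue after a delay. Second, while that queue is empty, every decode instance races through its short requests and reaches a long prompt at about the same time. Third, the long prompts arrive together and block the queue. The decode instances then idle with their memory reserved, until the queue empties and releases them together.

Our contributions are as follows. All of them concern saturated fleets with $(n_P,n_D)=(n,mn)$ and a constructed workload and hardware that do not depend on $n$.

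- **Persistent oscillation.** With a shared FCFS prefill queue, a fleet that starts empty oscillates for exponentially many cycles in $n$, with high probability. The mean prefill utilization can be arbitrarily low.
- **Synchronization from every state.** For duty cycles below 1/3, the oscillation occupies all but an exponentially small fraction of time in the long run, from any reachable state.
- **Exact worst-case power budget.** With two-level instance power and a violation tolerance below 1/3, the ratio of budget to average power approaches the bound from Markov's inequality.
- **Separation between routing rules.** Round-robin routing gives the same fleet a nearly flat steady-state load at nearly the same capacity and average power. A capacity–power Pareto front cannot tell the two designs apart.

### 1.1 Related Work

**Power of Inference Fleets.** Wilkins et al. [3] show how aggregating largely independent server traces smooths inference power. Li et al. [4] find that fleet peaks are governed by correlated arrivals, such as a shared trigger. Le Roux Tardif [5] studies phase locking among training jobs coupled through power throttling. Our example has independent requests, no external trigger and no throttling.

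**Dynamics of KV-Cache-Limited Serving.** Nie et al. [6] give stability conditions for a memory-limited worker. The closest result on oscillation is by Ao et al. [7], who prove that cache growth and eviction create limit cycles in a deterministic model of one GPU. Such cycles could still cancel across GPUs. We prove that an arbitrarily large stochastic fleet stays in phase, without any eviction.

**Coherent States of Queueing Networks.** Floyd and Jacobson [8] describe spontaneous synchronization of routing messages. Rybko, Shlosman and Vladimirov [9] construct a closed priority network whose infinite-size limit oscillates from suitable initial states. They note that a statement about the stationary laws of the finite networks would be stronger. Theorem 3.1(b) is a statement of this stronger kind, for a different, FCFS system.

We borrow two ideas. Many quick passes through a FCFS queue can imitate low priority, as in Bramson's instability example [10]. Long-run behavior can be identified by comparing the probabilities of entering and leaving a regime, as in Ellison's radius–coradius method [11].

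## 2 Problem Formulation

### 2.1 Deployment and Workload

We analyze the request-level system that underlies the formulas of [1]. A request with lengths $(\ell_{\rm in},\ell_{\rm out})$ first occupies one prefill instance, without interruption, for time $a_P\ell_{\rm in}+b_P\ell_{\rm in}^2$. It then joins the batch of its decode instance at the next iteration boundary, or at once if that instance is idle. It leaves after $\ell_{\rm out}-1$ iterations. An iteration takes time $a_D+c_DQ$, where $Q$ is the total context length of the batch.

The Pareto front of [1] is evaluated at serving capacity, so we study the *saturated* fleet. Each decode instance has an unlimited backlog of i.i.d. requests, and the backlogs are independent. Serving capacity is the long-run throughput of this system.

A request is *resident* from its admission until it leaves. During this time it is charged its context length plus $R$ token slots. The first request of a backlog is its *head*. The head is admitted as soon as $\ell_{\rm in}+R$ plus the current charges is at most the pool size $C$. At that moment, the next request is *drawn* and becomes the head. Our outputs never exceed $R$ tokens, so the cache never overflows.

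Simultaneous events are ordered by any fixed rule. The state at time $t$ is taken after all events at $t$, and it includes the lengths of all heads and resident requests. We consider only states reachable from an empty fleet.

### 2.2 Routing

We take $(n_P,n_D)=(n,mn)$ and compare two rules.

- In the **pooled fleet**, admitted requests join one FCFS queue served by all prefill instances. This is equivalent to least-work routing. Allocating decode memory and then joining a shared prefill queue is a design documented for NVIDIA Dynamo [12].
- In the **round-robin fleet**, arrival $j$ is assigned to prefill instance $j \bmod n$ and decode instance $j \bmod mn$. This is the rule used in [1]. It splits the fleet into $n$ independent *cells*, each with one FCFS prefill instance and $m$ decode instances.

The two rules coincide for $n=1$.

### 2.3 Average Power and Power Budget

An instance is *busy* while it runs a prefill or a decode iteration. It draws power $w_{\rm on}$ when busy and $w_{\rm off}$ otherwise, where $0<w_{\rm off}<w_{\rm on}$. If $X(t)$ is the fraction of all instances that are busy, the power per instance is

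$$P(t)=w_{\rm off}+(w_{\rm on}-w_{\rm off})X(t).$$

Let $\bar P$ be its long-run average. The *power budget* $P_\zeta$ is the infimum of the levels that $P(t)$ exceeds for a long-run fraction of time at most $\zeta$. Both definitions use upper limits.

## 3 Construction and Main Results

### 3.1 Workload and Hardware

Fix integers $m\ge32$ and $D\ge40$. The construction has five further parameters: probabilities $p,q,r$, a multiple $K$ of 8, and a small time $\sigma>0$. Set

$$a_D=\frac1{\lceil4/\sigma\rceil},\qquad R=1+\frac D{a_D},\qquad C=K(R+1),\qquad c_D=\frac{a_D}{4DC}.$$

Choose positive rationals $a_P,b_P$ so that a prompt of length $C-R$ has prefill time 1. Table 1 gives the four request classes. The *decode stay* is the time from the end of prefill to departure.

**Table 1: Request classes.**

| Class | Probability | $\ell_{\rm in}$ | $\ell_{\rm out}-1$ | Prefill time | Decode stay |
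|---|---|---|---|---|---|
| lookup | $1-p-q-r$ | 1 | 1 | $\le\sigma$ | $\le\sigma$ |
| reply | $q$ | 1 | $6/a_D$ | $\le\sigma$ | in $[6,7]$ |
| essay | $r$ | 1 | $D/a_D$ | $\le\sigma$ | in $[D,D+1]$ |
| document | $p$ | $C-R$ | $6/a_D$ | 1 | in $[6,7]$ |

A one-token prompt takes at most $1/(C-R)\le\sigma$ to prefill. A request needing $g$ iterations has a decode stay between $ga_D$ and $(g+1)a_D(1+\frac1{4D})$. These bounds give the last two columns.

We call the first three classes *short*. A short request is charged between $R+1$ and $2(R+1)$ slots, and a document is charged at least $C$. Hence:

- A document is admitted only into an empty pool, and nothing is admitted beside it.
- At most $K$ short requests are resident on an instance.
- A short head fits whenever no document and fewer than $K/2$ short requests are resident.

The synchronization proof uses the hardware only through these properties and the time bounds in Table 1. It needs no arithmetic relation among the output lengths.

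### 3.2 Synchronization of the Pooled Fleet

An interval from $t$ to $t'$ is a **coherent cycle** if:

1. $D+m-10\le t'-t\le D+m+7$.
2. At least $(m-1)n$ decode instances are busy throughout $[t+12,\,t+D)$.
3. At most $8n$ decode instances are busy throughout $[t+D+13,\,t+D+m-10)$.
4. Between $(m-1)n$ and $(m+1)n$ documents are drawn in $(t,t']$, and the prefill pool does at most $(m+4)n$ units of work.

For large $m$ and $D$, such a cycle is close to one period of a square wave with duty cycle $D/(D+m)$.

**Theorem 3.1 (Synchronization).** *Let $m\ge32$, $D\ge40$ and $\varepsilon\in(0,1)$. There are parameters $p,q,r,K,\sigma$, depending only on $m,D,\varepsilon$, such that the saturated pooled fleet has the following properties for every $n\ge1$.*

*(a) If the fleet starts empty, then for every $k\ge1$ it begins with $k$ consecutive coherent cycles with probability at least $1-k\varepsilon^n$.*

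*(b) Suppose $m\ge2D+20$. From every reachable state, almost surely, disjoint coherent cycles cover a long-run fraction of time at least $1-\varepsilon^n$. Every limit point of the average throughput lies between*

$$(1-\varepsilon)\frac{(m-1)n}{p(D+m+7)}\quad\text{and}\quad(1+\varepsilon)\frac{(m+1)n}{p(D+m-10)}.$$

During a coherent cycle, prefill utilization is at most $(m+4)/(D+m-10)$. Part (a) allows $D\gg m$, so no fixed amount of average prefill headroom rules out the oscillation.

### 3.3 Power Budget of a Deployment

**Corollary 3.2 (Two routing rules).** *For every $\alpha\in(0,1/3)$ and $\eta\in(0,1)$, there are a ratio $m$, a workload and hardware constants such that the saturated fleets satisfy the following for every $n\ge1$.*

*(a) In the pooled fleet, from every reachable state and almost surely, $X(t)\ge1-\eta$ for a long-run fraction of time at least $\alpha-\eta$. Likewise, $X(t)\le\eta$ for a fraction at least $1-\alpha-\eta$.*

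*(b) In the round-robin fleet, with cells started independently from a stationary law, at every time $t$,*

$$\Pr\big(|X(t)-\alpha|>\eta\big)\le2e^{-\eta^2n/2}.$$

*(c) The serving capacities of the two fleets differ by a factor of at most $1+\eta$.*

**Theorem 3.3 (Exact worst-case budget).** *Let $0<\zeta<1/3$, and define*

$$\Gamma(\zeta)=\frac{w_{\rm on}}{(1-\zeta)w_{\rm off}+\zeta w_{\rm on}}.$$

*Under the two-level power model, every deployment satisfies $P_\zeta\le\Gamma(\zeta)\bar P$. For every $\eta>0$, there are a ratio $m$, a workload and hardware constants for which the saturated pooled fleet satisfies*

$$P_\zeta\ge(\Gamma(\zeta)-\eta)\bar P$$

*almost surely, for every $n\ge1$ and every reachable initial state.*

The lower bound concerns the true average power, so a more accurate average-power model cannot avoid it. Section 4 develops the supporting lemmas, and Appendix A contains the proofs.

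## 4 Analysis of the Pooled Fleet

We study the fleet over a *window* $[0,T]$, where time 0 may be any stopping time. Set

$$T=10(m+D),\qquad\theta=2^{-D-10}/m,\qquad\varepsilon_0=\varepsilon/(20T).$$

We always take $\sigma$ small enough that $(K+1)m\sigma\le\theta/4$. Unless stated otherwise, "instance" now means a decode instance.

### 4.1 Prefill Waiting Time

Let $V(t)$ be the time that a request placed at the back of the queue at time $t$ would wait. Requests admitted by time $t$ start prefill by $t+V(t)$, and later requests start no earlier. Thus $t+V(t)$ is nondecreasing. All prefill instances are busy while $V>0$. Hence $V(t)$ is at most the unfinished prefill work divided by $n$, and in particular $V\le m$.

An admission is **slow** if the admitted request is a document or must wait at least one time unit. A document is *slow* if it is drawn at a slow admission. We use three elementary facts.

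**(F1)** By time $t+V(t)+D+2$, every request resident at $t$ has left, and every head at $t$ has been admitted. If no essay is resident at $t$, the bound is $t+V(t)+8$.

**(F2)** If $k\ge1$ documents are admitted by time $u$ and start prefill at or after time $s$, then $u+V(u)\ge s+k/n-1$. Also, at most $7n$ documents are in their decode stay at any time. Both claims hold because a prefill instance starts documents at least one time unit apart.

**(F3)** Suppose a document drawn at time $b$ is not slow. By FCFS, the requests resident on its instance finish prefill by $b+2$. The document is therefore admitted by $b+D+3$.

An instance is *crowded* if at least $K/4$ of its resident requests are replies or essays. A state is **sparse** if at most $\theta n$ instances are crowded.

If a head at time $t$ is a document, its admission time $t+x$ is determined by the current state. Indeed, later arrivals cannot delay the requests resident on its instance. Let $\Psi(t)$ be the sum of $2^x$ over all such heads. A state is **calm** if it is sparse and

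$$V(t)\le1,\qquad\Psi(t)\le n/8.$$

In a calm state, at most $n/8$ heads are documents.

### 4.2 Rare Events

Cut each instance's sequence of requests not yet drawn at time 0 into *blocks*, each ending with a document. A block *begins* when its first request is drawn. Consider four events.

- **(G1)** At most $\theta n$ slow documents are drawn in $(0,T]$.
- **(G2)** At most $\theta n$ blocks begun in $(0,T]$ contain no reply, or contain at least $K/8$ replies and essays in total.
- **(G3)** At most $\theta n/(2\sigma)$ short requests are resident at some time in $[0,T]$.
- **(G4)** At most $\theta n$ blocks begun in $(0,T]$ contain no essay.

The window is **good** if (G1)–(G3) hold.

**Lemma 4.1 (Choice of parameters).** *The parameters can be chosen independently of $n$ so that the following holds, with*

$$\gamma=\frac p{p+r}\le\frac12,\qquad\nu=\gamma^{2T},\qquad\delta=\frac{\varepsilon_0\nu}4.$$

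*From any state, the window is good with probability at least $1-\delta^n$, and (G4) holds with probability at least $1-\varepsilon_0^n$. A fleet that starts empty is calm at time 0 with probability at least $1-\delta^n$.*

The proof is in Appendix A.1.

An instance is *irregular* if any of the following applies:

- It is crowded at time 0.
- It draws a slow document in $(0,T]$.
- It begins a block counted in (G2).
- It owns at least $1/(4\sigma)$ of the requests counted in (G3).

All other instances are **regular**. A good window from a sparse state has at most $5\theta n$ irregular instances. Its short requests need at most $\theta n/2$ units of prefill work in total.

### 4.3 One Cycle

A **lull** is an interval $[s,s+1)$ in the window during which the number of documents waiting for or undergoing prefill never exceeds $n/2$.

**Lemma 4.2 (Congestion and lulls).** *In a good window:*

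*(a) The state is sparse throughout $[V(0)+D+2,\,T]$.*

*If the initial state is sparse, then also:*

*(b) $V$ is not at least 1 throughout any subinterval of length $3m$.*

*(c) In every lull, some prefill instance is idle at some time. Moreover, each regular instance has a document, as head or resident, at some time in the lull.*

Part (c) is the synchronizing step: a single lull brings almost every instance to a document. The proof is in Appendix A.2.

**Lemma 4.3 (Coherent cycle).** *Suppose the state at time 0 is calm and (G1)–(G4) hold. Let $t^*$ be the first time at or after $D+6$ with $V\le1$. Then the interval from 0 to $t^*$ is a coherent cycle, and the state at $t^*$ is calm.*

Randomness pushes a few instances out of phase in each cycle. The proof in Appendix A.3 shows that they catch up, because their contribution to $\Psi$ at least halves per cycle.

### 4.4 Entering and Leaving the Cycle

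**Lemma 4.4 (A lull restores calm).** *Let $m\ge2D+20$. Suppose a good window from a sparse state contains a lull $[s,s+1)$ with $V(0)\le s\le T-3m-D-4$. Then $V\le1$ at some time in $[s+D+4,T]$, and the state at the first such time is calm.*

**Lemma 4.5 (Entry).** *Let $m\ge2D+20$. From any sparse state, the fleet is calm at some time in the window with probability at least $\nu^n-\delta^n$.*

Lemma 4.4 does not assume (G4), so an unusual pattern of essays cannot by itself prevent the return to calm. Lemma 4.5 shows that such a pattern can create a calm state. Entry therefore has probability at least about $\nu^n$, while exit has probability at most $\delta^n\ll\nu^n$. The proofs are in Appendices A.4 and A.5.

## 5 Numerical Illustration and Scope

Table 2 evaluates $\Gamma(\zeta)$ at power levels reported in [1]. These are 115 W for an idle GPU, 448 W for the floor of the decode ramp, and 678 W for a saturated decode instance. The entries are values of the formula, not measurements.

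**Table 2: Worst-case ratio of power budget to average power.**

| $(w_{\rm off},w_{\rm on})$ in W | $\zeta=0.01$ | $\zeta=0.1$ | $\zeta=0.3$ |
|---|---|---|---|
| (115, 678) | 5.62 | 3.96 | 2.39 |
| (115, 448) | 3.79 | 3.02 | 2.08 |
| (448, 678) | 1.51 | 1.44 | 1.31 |

The results have four limits.

1. The workload contains rare prompts that fill a KV-cache pool, and the hardware constants are far from those calibrated in [1].
2. The fleet is saturated, and short prompts use the shared queue. Dynamo can also prefill short prompts locally [12], which our model excludes.
3. For round-robin routing, we prove synchronization only within a cell. We do not treat deployments in which $n_P$ does not divide $n_D$.
4. From an arbitrary state, our bound on the time to synchronize is exponential in $n$. From an empty state, synchronization is immediate with high probability.

## 6 Conclusion

The KV-cache reservations that couple prefill and decode capacity can also synchronize a fleet. In saturated deployments with a shared FCFS prefill queue, a fixed i.i.d. workload can drive power between nearly idle and nearly full, however large the deployment becomes. With two-level instance power and tolerances below 1/3, Markov's inequality is the best general conversion from average power to a power budget. A stronger guarantee needs further assumptions on routing, scheduling, load or request lengths. In our examples, partitioning the fleet into cells is enough to flatten the steady-state load, at almost no cost in capacity.

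## A Proofs

### A.1 Proof of Lemma 4.1

We use the Chernoff bound

$$\Pr\big(\mathrm{Bin}(cn,\pi)>\theta n\big)\le(ec\pi/\theta)^{\theta n}\qquad\text{for }ec\pi\le\theta.\tag{1}$$

For fixed $c$ and any $\kappa>0$, a small enough $\pi$ makes this at most $\kappa^n$ for all $n\ge1$.

Among the documents drawn in $(0,T]$, at most $nT$ finish prefill by time $T$. Each instance has at most two others, one resident and one head. Therefore

$$\#\{\text{documents drawn in }(0,T]\}\le(T+2m)n.\tag{2}$$

At most $(T+3m)n\le2Tn$ blocks thus begin in the window.

Listed in the order in which they begin, the blocks are i.i.d. This holds because the instance that begins the next block is determined by the initial state and the blocks already begun. We choose the parameters in the following order.

*The ratio $r/p$.* A block has no essay with probability $\gamma$. By (1), we can fix $\gamma\le1/2$ so that (G4) fails with probability at most $\varepsilon_0^n$. This also fixes $\nu$ and $\delta$.

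*The ratio $q/p$, and $K$.* A block is counted in (G2) with probability at most

$$\frac p{p+q}+\Big(\frac{q+r}{p+q+r}\Big)^{K/8}.$$

This depends only on the ratios and on $K$. Take $q/p$ large and then $K$ large, so that (G2) fails with probability at most $(\delta/3)^n$.

*The value of $p$.* A request admitted slowly stays for more than one time unit. Each instance therefore has at most $K$ slow admissions in each interval $(j,j+1]$, and the fleet has at most $KTmn$ in the window. Whether an admission is slow is known before the next head is drawn. The number of slow documents is thus stochastically dominated by $\mathrm{Bin}(KTmn,p)$.

Keeping the ratios fixed, take $p$ small enough that $p+q+r<1$ and (G1) fails with probability at most $(\delta/3)^n$. By (1), we may also require that, with probability at least $1-\delta^n$, all but $\theta n$ instances have only lookups among their first $K+1$ requests.

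*The value of $\sigma$.* Let $L_j$ be the length of the $j$th block, a geometric random variable. The count in (G3) is at most $(K+1)mn+\sum_{j\le2Tn}L_j$. Since $(K+1)m\sigma\le\theta/4$, for any $\lambda>0$ the event (G3) fails with probability at most

$$\Pr\Big(\sigma\sum_{j\le2Tn}L_j>\frac{\theta n}4\Big)\le\Big(e^{-\lambda\theta/4}\big(\mathbb Ee^{\lambda\sigma L_1}\big)^{2T}\Big)^n.$$

Choose $\lambda$ with $e^{-\lambda\theta/4}\le\delta/6$, and then $\sigma$ with $(\mathbb Ee^{\lambda\sigma L_1})^{2T}\le2$. The three failure probabilities sum to at most $3(\delta/3)^n\le\delta^n$.

*Empty start.* Each instance draws at most $K+1$ requests at time 0. Suppose all but $\theta n$ instances draw only lookups. Then the state is sparse, and $V(0)\le\theta+mK\sigma\le1$. By (F1), $\Psi(0)\le\theta n2^{D+3}\le n/8$. ∎

### A.2 Proof of Lemma 4.2

A document enters only an empty pool. Hence the resident requests of an instance that were drawn after time 0 all belong to one block.

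(a) By (F1), the requests resident at time 0 have left by $V(0)+D+2$. After that time, an instance holds at most its time-0 head and part of one block. It can be crowded only if that block is counted in (G2).

(b) Suppose $V\ge1$ on $[s,s+3m]$. Then the prefill pool does $3mn$ units of work in this interval, and every admission in $(s,s+3m]$ is slow.

Regular instances draw no document in $(s,s+3m]$, and each has at most two at time $s$. An irregular instance has at most one document in prefill at a time. The work done is therefore at most

$$2mn+5\theta n\cdot3m+\theta n/2<3mn,$$

a contradiction.

(c) Whenever all prefill instances are busy during a lull, at least $n/2$ of them serve short requests. The total prefill work of short requests is at most $\theta n/2$, so these times have measure at most $\theta$. This proves the first claim.

Suppose a regular instance has no document, as head or resident, throughout the lull. Its head is then short and does not fit, so at least $K/2$ short requests are resident. Fewer than $K/4+1+K/8\le K/2$ of them are replies or essays. Some lookup is therefore resident at every moment of the lull.

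The lookups of this instance spend less than $2\sigma\cdot\frac1{4\sigma}=\frac12$ time in total in prefill service and decode stay. They wait in the queue only when all prefill instances are busy. Together they cover a set of measure less than $\frac12+\theta<1$, a contradiction. ∎

### A.3 Proof of Lemma 4.3

In this proof, we also count an instance as irregular if it begins a block with no essay. There are then at most $6\theta n$ irregular instances. A regular instance is *late* if its head at time 0 is a document, and *on time* otherwise. At most $n/8+6\theta n\le n/4$ instances are not on time. A document is *new* if it is drawn after time 0.

**Step 1: the busy phase.** Each new document of a regular instance is preceded by an essay drawn after time 0. It is therefore admitted no earlier than $D$. Documents resident at time 0 finish prefill by time 2 and leave by time 9. So no on-time instance has a document in the prefill pool during $[2,D)$, and every unit interval inside $[2,D)$ is a lull.

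By Lemma 4.2(c) on $[9,10)$, every on-time instance draws a new document by time 10. By (F3), that document is admitted by $D+13$, and the essay before it finishes prefill by time 12. This essay leaves no earlier than $D$. Every on-time instance is thus busy throughout $[12,D)$, which is property 2.

**Step 2: the burst.** By (F2), at most $7n$ on-time instances hold a resident document at time 2. By Lemma 4.2(c) on $[2,3)$, at least $(m-8)n$ on-time instances draw a new document by time 3. These documents are admitted in $[D,D+6]$. Now (F2) gives

$$D+6+V(D+6)\ge D+m-9.\tag{3}$$

Hence $t^*\ge D+m-10$. Lemma 4.2(b) gives $t^*\le D+6+3m\le T$.

Every admission in $(D+6,t^*]$ is slow, so regular instances draw no document in that interval. Consider the first new document of a regular instance. Its own admission is slow, and the next admission on that instance occurs no earlier than $D+7$. Consequently, *a regular instance draws at most one document in $(0,t^*]$, and it does so by time $D+6$.*

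**Step 3: the idle phase.** By time $D+13$, each on-time instance has admitted its new document, so all its earlier requests have left. Its later requests are admitted after $D+6$. By (3), they start prefill no earlier than $D+m-9$.

During $[D+13,D+m-10)$, such an instance can therefore be busy only with its document. By (F2), at most $7n+n/4$ instances are busy, which is property 3.

**Step 4: length and work.** All prefill instances are busy on $[D+6,t^*)$. They serve at most $mn$ new documents of regular instances and at most $n/8$ documents that were heads at time 0. Irregular instances contribute at most $6\theta n\cdot3m$ further document work, and short requests contribute at most $\theta n/2$. The total is at most $(m+1)n$. Hence $t^*\le D+m+7$, which gives property 1.

In $(0,t^*]$, an on-time instance draws exactly one document, a late instance at most one, and an irregular instance at most $T$. Since $6\theta T<1$, the total lies between $(m-1)n$ and $(m+1)n$. The work in the prefill pool at time 0 is at most $2n$. Adding the time-0 heads and the short requests gives at most $(m+4)n$ units of work, which is property 4.

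**Step 5: return to calm.** We have $V(t^*)\le1$, and the state is sparse by Lemma 4.2(a). On-time instances contribute nothing to $\Psi(t^*)$, because $D+13\le t^*$. By (F1), each irregular instance contributes at most $2^{D+3}$.

Consider a late instance whose time-0 head is admitted at time $x$. We claim that its new document, if it draws one by $t^*$, is drawn by $x+18$.

- If $x>D-12$, this follows from Step 2.
- If $x\le D-12$, then some prefill instance is idle during the lull $[x+2,x+3)$. The old document thus starts by $x+3$ and leaves by $x+11$. Lemma 4.2(c) on $[x+11,x+12)$ proves the claim.

By (F3) and $m\ge32$, the new document is admitted by

$$x+D+21\le t^*+x-1.$$

The contribution of this instance falls from $2^x$ to at most $2^{x-1}$. Therefore

$$\Psi(t^*)\le\tfrac12\Psi(0)+6\theta n2^{D+3}\le\tfrac n{16}+\tfrac n{16}=\tfrac n8.\qquad∎$$

### A.4 Proof of Lemma 4.4

At time $s$, at most $n/2+7n$ documents are resident. So at least $(m-8)n$ regular instances hold no resident document. By Lemma 4.2(c), each of them has a document that is drawn before $s+1$ and admitted after $s$.

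Put $u=s+D+4$. All these documents are admitted by time $u$. This follows from (F3) for documents drawn after time 0, and from (F1) and $s\ge V(0)$ for the others. Then (F2) gives $u+V(u)\ge s+m-9$.

Let $t^*$ be the first time at or after $u$ with $V\le1$. The last bound and Lemma 4.2(b) give

$$u+D+3\le s+m-10\le t^*\le u+3m\le T.$$

Every admission in $(u,t^*]$ is slow, so regular instances draw no document there. By (F1) and (F3), all documents that they drew by time $u$ are admitted by $u+D+3\le t^*$.

Only irregular instances therefore contribute to $\Psi(t^*)$, and $\Psi(t^*)\le5\theta n2^{D+3}\le n/8$. The state is sparse by Lemma 4.2(a). ∎

### A.5 Proof of Lemma 4.5

Put $s_0=2(m+D+2)$. Applying (F1) twice shows that every request drawn by time 0 has left by $s_0$.

Let $Z(t)$ be the number of documents that have been drawn but have not finished prefill. Let $t_1$ be the first time at or after $s_0$ with $Z\le13n$, or $s_0+3m$ if that is earlier. This is a stopping time. Define two events:

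- $A_1$: no essay is drawn in $(0,t_1]$.
- $A_2$: after time $t_1$, every instance draws an essay before it draws a document.

**Probability.** Consider the draws after time 0 that are essays or documents, in chronological order. Each is independently a document with probability $\gamma$. If the first $(T+2m)n+1$ of them are documents, then by (2) no essay is drawn in the window, and $A_1$ holds.

The event $A_1$ is determined at time $t_1$. Given the history up to that time, $A_2$ has probability $(1-\gamma)^{mn}\ge\gamma^{mn}$. Hence

$$\Pr(A_1\cap A_2)\ge\gamma^{(T+3m)n+1}\ge\nu^n.$$

With probability at least $\nu^n-\delta^n$, both events hold and the window is good. Assume this from now on.

**Few documents are pending at $t_1$.** Suppose $Z(t_1)>13n$. Then $t_1=s_0+3m$, and $Z(t)>13n$ for every $t\in[s_0,t_1]$.

Fix such a time $t$. At least $12n$ of the documents counted by $Z(t)$ belong to regular instances, and all of them start prefill after $t-1$. Those not yet admitted are not slow, and no essay is resident at time $t$. By (F3), the requests ahead of them finish prefill by $t+2$ and thus leave by $t+9$. Now (F2) gives

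$$t+9+V(t+9)\ge(t-1)+12-1.$$

So $V\ge1$ on $[s_0+9,t_1+9]$, contradicting Lemma 4.2(b). Therefore $Z(t_1)\le13n$.

**A lull follows.** We have $V(t_1)\le14$, and no essay is resident at $t_1$. By (F1), every document drawn by $t_1$ is admitted by $t_1+22$. By $A_2$, no other document is admitted before $t_1+D$.

It follows that $V(t_1+22)\le14$, so every document drawn by $t_1$ finishes prefill by $t_1+37$. Since $D\ge40$, the interval $[s,s+1)$ with $s=t_1+37$ is a lull.

Finally, $s\ge m\ge V(0)$, and

$$s+3m+D+4\le8m+3D+45\le T.$$

Lemma 4.4 gives a calm time in the window. ∎

### A.6 Proof of Theorem 3.1

Use the parameters of Lemma 4.1. Divide time into *epochs*, measuring time from the start of each.

- An epoch that starts in a calm state ends at $\min(t^*,T)$, where $t^*$ is the first time at or after $D+6$ with $V\le1$.
- Any other epoch ends at the first calm time in $[T,2T]$, or at $2T$ if there is none.

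These first times are attained, by right-continuity, and they are stopping times. Every epoch has length between 1 and $2T$.

By Lemmas 4.1 and 4.3, an epoch that starts calm is a coherent cycle ending in a calm state with conditional probability at least $1-2\varepsilon_0^n$.

(a) A union bound over the empty start and the first $k$ epochs gives a failure probability of at most $\delta^n+2k\varepsilon_0^n\le k\varepsilon^n$.

(b) Suppose an epoch starts calm and its window is good. Each new document of a regular instance is preceded by a new reply, so it is not admitted before time 6. Documents resident at time 0 finish prefill by time 2. Hence at most $n/8+5\theta n$ documents are in the prefill pool during $[2,3)$, and this interval is a lull. Lemma 4.4 with $s=2$ shows that the epoch ends calm. So an epoch that starts calm fails to end calm with probability at most $\delta^n$.

Now suppose an epoch does not start calm. Apply Lemma 4.2(a) to $[0,T]$ and Lemma 4.5 to $[T,2T]$. The epoch ends calm with probability at least

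$$(1-\delta^n)(\nu^n-\delta^n)\ge\nu^n/2.$$

Let $I_k$ indicate that epoch $k$ does not start calm, and let $\mathcal F_k$ be the history at its start. We have shown that

$$\mathbb E[I_{k+1}\mid\mathcal F_k]\le\delta^n+(1-\nu^n/2)I_k.$$

The strong law for bounded martingale differences gives, almost surely,

$$\limsup_{k\to\infty}\frac1k\sum_{j\le k}I_j\le2(\delta/\nu)^n\le\varepsilon_0^n.$$

By the same law, the upper density of epochs that are not coherent cycles is at most $3\varepsilon_0^n$. These epochs cover a long-run fraction of time at most $6T\varepsilon_0^n\le\varepsilon^n$.

It remains to bound the throughput. By properties 1 and 4, documents are drawn at a long-run rate of at least $(1-\varepsilon)(m-1)n/(D+m+7)$. As in (2), any epoch draws at most $3Tn$ documents. The rate is therefore at most

$$\frac{(m+1)n+9T\varepsilon_0n}{(1-3\varepsilon_0)(D+m-10)}\le(1+\varepsilon)\frac{(m+1)n}{D+m-10}.$$

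Almost surely, documents form a limiting fraction $p$ of all draws. The number of requests drawn but not completed is bounded. Dividing the document rate by $p$ gives the throughput bounds. ∎

### A.7 Proof of Corollary 3.2

Take $D$ and $m$ large, with $D/(D+m)$ close to $\alpha$, and take $\varepsilon$ small. Since $\alpha<1/3$, we can ensure that $m\ge2D+20$.

(a) In a coherent cycle, $X\ge(m-1)/(m+1)$ for at least $D-12$ time units. Also, $X\le9/(m+1)$ for at least $m-23$ time units. The cycle lasts at most $D+m+7$. Theorem 3.1(b) therefore gives the claim, and we can arrange that it holds with $\eta/4$ in place of $\eta$.

(b) All time constants are rational, so the events of a cell started empty occur on a lattice $h\mathbb Z$. Its states at lattice times form a finite Markov chain. A stationary version of this chain, shifted by an independent uniform time in $[0,h)$, is stationary in continuous time. A stationary law therefore exists.

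A cell is the pooled fleet with $n=1$. By part (a) with $\eta/4$, every limit point of its time-averaged busy fraction lies within $\eta/2$ of $\alpha$. By Fatou's lemma, so does its mean busy fraction under any stationary law. Finally, $X(t)$ is the average of $n$ independent such variables in $[0,1]$, and Hoeffding's inequality gives the bound.

(c) Apply the throughput bounds of Theorem 3.1(b) to the pooled fleet and to each cell. Both fleet throughputs lie in the same interval. The ratio of its endpoints tends to 1 as $m\to\infty$ and $\varepsilon\to0$. ∎

### A.8 Proof of Theorem 3.3

*Upper bound.* Let $w_{\rm off}\le c<P_\zeta$. Along some sequence of horizons, $P(t)$ exceeds $c$ for more than a fraction $\zeta$ of the time. Hence $\bar P\ge(1-\zeta)w_{\rm off}+\zeta c$. Letting $c\uparrow P_\zeta$ gives

$$\frac{P_\zeta}{\bar P}\le\frac{P_\zeta}{(1-\zeta)w_{\rm off}+\zeta P_\zeta}\le\Gamma(\zeta),$$

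because the middle expression increases with $P_\zeta$, and $P_\zeta\le w_{\rm on}$. The case $P_\zeta=w_{\rm off}$ is immediate.

*Lower bound.* Apply Corollary 3.2(a) with $\alpha\in(\zeta,1/3)$ and accuracy $\eta'<\alpha-\zeta$. Write $\Delta=w_{\rm on}-w_{\rm off}$. For every $n$ and every reachable initial state, almost surely,

$$P_\zeta\ge w_{\rm off}+(1-\eta')\Delta,\qquad\bar P\le w_{\rm off}+(\alpha+2\eta')\Delta.$$

The ratio of these two bounds tends to $\Gamma(\zeta)$ as $\alpha\downarrow\zeta$ and $\eta'\downarrow0$. ∎
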